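\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bz}{\mathbf z}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cqfd}{\hfill$\square$\par\medskip}

\begin{document}

\title{On the recovery of a sample from its spatial quantiles in a single direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{spatial} or \emph{geometric} quantiles of a sample in a fixed direction~$u$ trace a curve which, as Paindaveine and Virta showed, runs off to infinity unless the sample lies on a line with direction~$u$. We ask whether this one curve determines the sample. In the plane, we give a complete answer. Any arc of the curve, however short and however extreme, determines the number, the locations and the weights of the observations, even if the quantile orders along the arc are not known. There are exactly two exceptions: samples that are symmetric about a line with direction~$u$, and samples that lie on a rectangular hyperbola with asymptotic direction~$u$ and are symmetric about its centre. In any dimension~$d\geq2$, we show that a sample with at least three distinct points is determined, among all finitely supported distributions, by its extreme quantiles in almost any single direction. Finally, $n+1$ such quantiles identify almost every sample of size~$n$ among the samples of that size, whereas $n-1$ do not.
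\end{abstract}

\section{Introduction}
\label{sec:intro}

A univariate sample can be read off its quantile function. In~$\R^d$, quantiles are indexed by a direction as well as by an order, and it is no longer clear how many of them are needed to recover the data. We study this question for the \emph{spatial} or \emph{geometric} quantiles of Chaudhuri~\cite{Cha96}. Throughout, $d\geq2$, and $\mathcal P_d$ is the collection of finitely supported probability measures over~$\R^d$.

\begin{definition}
Let~$P=\sum_{j=1}^np_j\delta_{z_j}\in\mathcal P_d$, with distinct atoms~$z_j$ and positive weights~$p_j$. For~$\alpha\in[0,1)$ and~$u$ in the unit sphere~$\mathcal S^{d-1}$, a \emph{spatial quantile of order~$\alpha$ in direction~$u$} is a minimizer~$\mu_{\alpha,u}(P)$ of
$$
\mu\mapsto\sum_{j=1}^np_j\|\mu-z_j\|-\alpha u'\mu .
$$
The \emph{quantile curve}~$\mathcal C_u(P)$ is the set of all spatial quantiles in direction~$u$ with order in~$(0,1)$.
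\end{definition}

Koltchinskii~\cite{Kol97} proved that the spatial quantiles of all orders in all directions characterize a distribution, and Konen~\cite{Kon} obtained an inversion formula. Other multivariate characterizations also combine several directions. Halfspace depth, which involves all of them, determines empirical measures~\cite{SR99}, and a measure with $n$ atoms is determined by $n+1$ suitable projections~\cite{Hep56,Ren52}. For a fixed direction~$u$, Girard and Stupfler~\cite{GS17} showed that the behaviour of~$\mu_{\alpha,u}(P)$ as~$\alpha\to1$ reveals certain first- and second-order moments of~$P$. Singha, Kratz and Vadlamani~\cite{SKV26} recently carried this expansion to the third order, with the aim of telling apart distributions that have the same covariance matrix.

Our starting point is the work of Paindaveine and Virta~\cite{PV}, which covers atomic distributions. We will use the following consequences of their Theorems~1--3.
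\begin{itemize}
\item[(A)] If~$P$ is not concentrated on a line with direction~$u$, then~$\mu_{\alpha,u}$ is unique for every~$\alpha\in(0,1)$. Moreover, $\|\mu_{\alpha,u}\|\to\infty$ and~$\mu_{\alpha,u}/\|\mu_{\alpha,u}\|\to u$ as~$\alpha\to1$.
\item[(B)] If~$P$ is concentrated on a line with direction~$u$, then its quantiles in direction~$u$ are the univariate quantiles along that line.
\end{itemize}
Figure~1 of~\cite{PV} displays the curves~$\mathcal C_u(P)$ for four small planar samples. It suggests a question that does not seem to have been considered: if the data points were erased from the figure, together with all curves but one, could the data be put back? We show that they almost always can, and we find all exceptions in the plane. The reason is that the quantile curve is a small part of an algebraic curve, whose other branches single out the individual observations. Section~\ref{sec:results} presents the results and Section~\ref{sec:proofs} contains the proofs.

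\section{Results}
\label{sec:results}

In our first result, the quantile curve is merely a subset of the plane: the orders attached to its points are not supposed to be known.

\begin{theorem}
\label{ThPlane}
Fix~$u\in\mathcal S^1$, and let~$P\neq Q$ be measures in~$\mathcal P_2$, neither of which is concentrated on a line with direction~$u$. Then~$\mathcal C_u(P)\cap\mathcal C_u(Q)$ is infinite if and only if one of the following holds:
\begin{itemize}
\item[(i)] $P$ and~$Q$ are symmetric about the same line with direction~$u$;
\item[(ii)] $P$ and~$Q$ are concentrated on the same nondegenerate rectangular hyperbola, one asymptote of which has direction~$u$, and both are symmetric about its centre.
\end{itemize}
\end{theorem}

In particular, if~$P$ has neither an axis nor a centre of symmetry, then every arc of every one of its quantile curves determines it within~$\mathcal P_2$. This applies almost surely to a sample of size~$n\geq3$ drawn from a density. No bound is put on the number of atoms of~$Q$, so that the result cannot be obtained by counting parameters.

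The exceptional curves are explicit. Take~$u=(1,0)$, write~$z_j=(a_j,b_j)$, and let~$t>\max_j|a_j|$. If~$P$ is symmetric about the horizontal axis~$\mathcal L$ and~$P[\mathcal L]<1$, then~$(t,0)$ is the quantile of order
\begin{equation}
\label{alphaline}
\alpha_P(t)=P[\mathcal L]+\sum_{j:\,b_j\neq0}\frac{p_j(t-a_j)}{\sqrt{(t-a_j)^2+b_j^2}} .
\end{equation}
If~$P$ is symmetric about the origin and concentrated on the hyperbola~$xy=c\neq0$, then~$(t,c/t)$ is the quantile of order
\begin{equation}
\label{alphahyp}
\alpha_P(t)=\sum_{j=1}^n\frac{p_jt}{\sqrt{t^2+b_j^2}} .
\end{equation}
For two atoms, this reflects a classical property of the rectangular hyperbola: the lines joining one of its points to the ends of a diameter are equally inclined to the asymptotes. Case~(ii) occurs, for instance, for the rectangle~$\{(\pm2,\pm1)\}$ of Example~(d) in~\cite{PV}. Its extreme quantiles in direction~$(1,1)/\sqrt2$ lie exactly on the hyperbola~$x^2-y^2=3$, and so do those of the two-point sample~$\{\pm(2,1)\}$.

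If the orders are known, then the hyperbolas cease to be exceptional, and the only remaining ambiguity is the position of the mass that sits on an axis of symmetry.

\begin{theorem}
\label{ThExtreme}
Fix~$u\in\mathcal S^1$ and a sequence~$(\alpha_k)$ in~$(0,1)$ with limit one. Let~$P,Q\in\mathcal P_2$, where~$P$ is not concentrated on a line with direction~$u$. Then the following are equivalent:
\begin{itemize}
\item[(i)] for all large~$k$, $\mu_{\alpha_k,u}(P)$ is a quantile of order~$\alpha_k$ in direction~$u$ for~$Q$;
\item[(ii)] either~$Q=P$, or~$P$ and~$Q$ are symmetric about the same line with direction~$u$ and coincide outside that line.
\end{itemize}
\end{theorem}

Thus the above rectangle is determined by its extreme quantiles in any one direction. The equilateral triangle of Example~(c) in~\cite{PV} is determined unless~$u$ is parallel to an altitude, in which case a vertex can be moved along that altitude.

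Exceptional directions also exist for~$d\geq3$. For example, if~$P$ is symmetric about a line with direction~$u$, then rotating~$P$ around that line changes none of its quantiles in direction~$u$. The next result shows that, whatever the configuration of the atoms, such directions are rare.

\begin{theorem}
\label{ThDim}
Let~$P\in\mathcal P_d$ have at least three atoms. There is a nonzero homogeneous polynomial~$N_P$ on~$\R^d$ such that the following holds for every~$u\in\mathcal S^{d-1}$ with~$N_P(u)\neq0$. If~$Q\in\mathcal P_d$, and if each of infinitely many points is a quantile in direction~$u$ of the same positive order for~$P$ and for~$Q$, then~$Q=P$.
\end{theorem}

By~(A), the hypothesis on~$Q$ is met when the quantiles agree along a sequence of orders tending to one. Our last result says how many quantiles are needed when the sample size is bounded. Write~$P_{\bz}$ for the empirical measure of~$\bz=(z_1,\ldots,z_n)\in(\R^d)^n$. We call an order~$\alpha$ \emph{extreme for~$\bz$} if~$u'\mu_{\alpha,u}(P_{\bz})>\max_ju'z_j$. By~(A), all orders close enough to one are extreme, unless~$\bz$ lies on a line with direction~$u$.

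\begin{theorem}
\label{ThFinite}
Fix~$n\geq3$ and~$u\in\mathcal S^{d-1}$. For Lebesgue-almost every $(\bz,\alpha_1,\ldots,\alpha_{n+1})$ such that the~$\alpha_i$'s are extreme for~$\bz$, the following holds.
\begin{itemize}
\item[(i)] Up to permutation, $\bz$ is the only sample of size at most~$n$ that has $\mu_{\alpha_i,u}(P_{\bz})$ as a quantile of order~$\alpha_i$ in direction~$u$ for~$i=1,\ldots,n+1$.
\item[(ii)] Infinitely many samples of size~$n$ have this property for~$i=1,\ldots,n-1$.
\end{itemize}
\end{theorem}

In every dimension, therefore, one quantile more than the number of univariate order statistics is enough, although all these quantiles are in the same direction and lie outside the convex hull of the data. We do not know whether $n$ quantiles suffice, nor whether the orders can be dispensed with in Theorem~\ref{ThDim} when~$d\geq3$. Our results concern exact identifiability, and no numerical stability is claimed.

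\section{Proofs}
\label{sec:proofs}

For a finitely supported signed measure~$\nu$ and a point~$\mu$ outside its support, let
$$
F_\nu(\mu):=\int\frac{\mu-z}{\|\mu-z\|}\,d\nu(z).
$$
By convexity, a point~$\mu$ that is not an atom of~$P$ is a quantile of order~$\alpha$ in direction~$u$ if and only if
\begin{equation}
\label{grad}
F_P(\mu)=\alpha u .
\end{equation}
We use standard facts on semialgebraic sets, for which we refer to~\cite{BCR}. In particular, $\mathcal C_u(P)$ is semialgebraic, and its dimension is at most one by~(A)--(B).

\medskip

We prepare the proof of Theorem~\ref{ThPlane} with four lemmas, which share the following setting. Identify~$\R^2$ with~$\C$, and take~$u=1$. Let~$\Sigma\subset\C$ be finite. Let~$\gamma$ be an injective real-analytic arc that avoids~$\Sigma$ and on which some nonzero polynomial vanishes. We regard the coordinates~$x,y$, as well as
$$
z:=x+iy\quad\textrm{and}\quad w:=x-iy,
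$$
as analytic functions on~$\gamma$. The field~$K:=\C(z,w)$ has transcendence degree one, so that it is the field of meromorphic functions on a compact Riemann surface~$X$. Neither~$z$ nor~$w$ is constant. For~$\zeta\in\Sigma$, define on~$\gamma$
$$
r_\zeta:=|z-\zeta|,\qquad e_\zeta:=\frac{z-\zeta}{r_\zeta},\qquad g_\zeta:=e_\zeta^2=\frac{z-\zeta}{w-\bar\zeta}\in K,
$$
and
$$
f_\zeta:=\frac{y-\operatorname{Im}\zeta}{r_\zeta}=\frac{e_\zeta-e_\zeta^{-1}}{2i}.
$$
A \emph{relation} is a vector~$c\in\R^\Sigma$ such that~$\sum_\zeta c_\zeta f_\zeta=0$ on~$\gamma$. By~(\ref{grad}), if~$P$ is supported in~$\Sigma$ and~$\gamma\subset\mathcal C_u(P)$, then the weights~$p_\zeta:=P[\{\zeta\}]$ form a relation.

Call~$\zeta,\eta\in\Sigma$ \emph{equivalent} if~$g_\zeta/g_\eta$ is a square in~$K$. Square roots of nonzero elements of~$K$ that are pairwise distinct modulo squares are linearly independent over~$K$. Since~$f_\zeta\in Ke_\zeta$, it follows that
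\begin{equation}
\label{split}
\textrm{the restriction of a relation to an equivalence class is a relation.}
\end{equation}

\begin{lemma}
\label{LemCircle}
Let~$P$ be supported in~$\Sigma$, with~$\gamma\subset\mathcal C_u(P)$. (i) If~$\gamma$ lies on a line~$\mathcal L$, then~$\mathcal L$ has direction~$u$ and~$P$ is symmetric about~$\mathcal L$. (ii) The arc~$\gamma$ does not lie on a circle.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemCircle}.}
(i) With~$t$ the arc length on~$\mathcal L$, we have~$K=\C(t)$. Modulo squares, $g_\zeta$ equals~$r_\zeta^2=(t-t_\zeta)^2+h_\zeta^2$, where~$t_\zeta$ locates the projection of~$\zeta$ onto~$\mathcal L$ and~$h_\zeta$ is its distance to~$\mathcal L$. An atom~$\zeta\notin\mathcal L$ can thus be equivalent only to itself and to its mirror image~$\zeta^*$. By~(\ref{split}),
$$
p_\zeta(y-\operatorname{Im}\zeta)+p_{\zeta^*}(y-\operatorname{Im}\zeta^*)=0\quad\textrm{on }\gamma .
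$$
Since~$p_\zeta+p_{\zeta^*}>0$, the function~$y$ is constant. Hence~$\mathcal L$ has direction~$u$, and then~$p_\zeta=p_{\zeta^*}$. If all atoms belong to~$\mathcal L$, then~$F_P$ is parallel to~$\mathcal L$ on~$\gamma$, and the claim follows from~(\ref{grad}) because~$\alpha>0$.

(ii) After a translation and a dilation, such a circle would be~$|z|=1$. Then~$K=\C(z)$ and~$g_\zeta=z(z-\zeta)/(1-\bar\zeta z)$. The point~$0$ is equivalent to no other point. A point~$\zeta\neq0$ off the circle can be equivalent only to itself and to~$\zeta^*:=1/\bar\zeta$, for which~$r_{\zeta^*}=r_\zeta/|\zeta|$. As in~(i), an atom off the circle would therefore force~$y$ to be constant. So all atoms are on the circle, and they satisfy~$e_\zeta^2=-\zeta z$. Consequently~$F_P^2=(\sum_\zeta p_\zeta e_\zeta)^2$ is a constant multiple of~$z$. By~(\ref{grad}), it is also real and positive on~$\gamma$, which is impossible.
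\cqfd

For~$S\subset\Sigma$, let~$A_S(t):=\prod_{\zeta\in S}(t-\zeta)$, and let a bar over a rational function denote conjugation of its coefficients. We say that~$S$ is \emph{balanced} if~$A_S(z)$ and~$\bar A_S(w)$ have the same zeros on~$X$, with the same multiplicities. Equivalently, $z^{-1}(S)=w^{-1}(\bar S)$, and~$z$ and~$w$ have the same ramification index at each point of this set. The second description shows that the difference of two balanced sets is balanced.

\begin{lemma}
\label{LemBalanced}
The support~$S$ of a relation is balanced.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemBalanced}.}
Fix~$q\in X$ and a point above~$q$ on the Riemann surface of the field generated over~$K$ by the~$e_\zeta$'s. At this point, $f_\zeta$ is regular if~$\ord_qg_\zeta=0$, and otherwise has a pole of order~$|\ord_qg_\zeta|$ times a factor that does not depend on~$\zeta$. As the poles must cancel, the maximum of~$|\ord_qg_\zeta|$ over~$\zeta\in S$ is zero or is attained at least twice.

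Assume that~$z(q)=\zeta\in S$, and let~$k:=\ord_q(z-\zeta)\geq1$. If~$w$ had a pole of order~$l$ at~$q$, then~$g_\zeta$ would have order~$k+l$ and all other~$g_\xi$'s would have order~$l$, which is excluded. So~$w(q)=\bar\eta$ for some~$\eta\in\C$; let~$l:=\ord_q(w-\bar\eta)$. If~$\eta\notin S$, then~$g_\zeta$ is the only function~$g_\xi$, $\xi\in S$, with nonzero order, which is excluded too. If~$\eta=\zeta$, then~$g_\zeta$ has order~$k-l$ and the others have order zero. If~$\eta\in S\setminus\{\zeta\}$, then~$g_\zeta$ and~$g_\eta$ have orders~$k$ and~$-l$ and the others have order zero. We conclude that~$\eta\in S$ and~$k=l$. The same argument applies with~$z$ and~$w$ exchanged.
\cqfd

Balanced sets are a variant of the finite equiramified complete sets studied in the theory of algebraic correspondences. The first step of the next lemma, which turns two such sets into a functional equation, comes from that theory; see~\cite{Kri} and \cite[Section~2.3]{Bel}.

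\begin{lemma}
\label{LemUnram}
Let~$S,T$ be disjoint nonempty balanced sets, and let $h:=A_S^{|T|}/A_T^{|S|}$. Then (i)~$h(z)=\kappa\bar h(w)$ for some constant~$\kappa\neq0$, and (ii)~all zeros of~$A_S(z)$ on~$X$ are simple.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemUnram}.}
Since~$h(\infty)=1$, the functions~$h(z)$ and~$\bar h(w)$ have the same divisor, which proves~(i). Let~$q$ be a zero of~$A_S(z)$, so that~$z(q)=\zeta$ and~$w(q)=\bar\eta$ with~$\zeta,\eta\in S$. With~$m:=|T|$, we may write~$h=\phi^m$ near~$\zeta$ and~$\kappa\bar h=\psi^m$ near~$\bar\eta$, where~$\phi$ and~$\psi$ are holomorphic and injective. By~(i), $\psi(w)$ is a constant multiple of~$\phi(z)$ near~$q$, so that~$w$ is a holomorphic function of~$z$ there. The order at~$q$ of any nonzero element of~$K=\C(z,w)$ is then a multiple of~$\ord_q(z-\zeta)$. Since~$K$ has an element of order one at~$q$, this proves~(ii).
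\cqfd

A nonzero relation is \emph{minimal} if no nonzero relation has a strictly smaller support.

\begin{lemma}
\label{LemMinimal}
Assume that~$\gamma$ lies on no line and on no circle. Let~$c$ be a minimal relation with support~$S$, and assume that all zeros of~$A_S(z)$ are simple. Then~$S$ consists of two points~$\zeta,\eta$, and one of the following holds:
\begin{itemize}
\item[(i)] $|c_\zeta|=|c_\eta|$, and~$\gamma$, $\zeta$ and~$\eta$ lie on a nondegenerate hyperbola with centre~$(\zeta+\eta)/2$ and with horizontal and vertical asymptotes;
\item[(ii)] $\gamma$ lies on an irreducible quartic curve, from which~$S$ can be recovered.
\end{itemize}
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemMinimal}.}
No~$f_\zeta$ vanishes identically, so that~$|S|\geq2$. By~(\ref{split}) and minimality, all points of~$S$ are equivalent. Assume that~$|S|\geq3$. If some~$q\in X$ had~$z(q)=\zeta$ and~$w(q)=\bar\eta$ with~$\zeta\neq\eta$ in~$S$, then, for a third point~$\xi\in S$, the square~$g_\zeta/g_\xi$ would have a simple zero at~$q$. There is thus no such~$q$, and Lemma~\ref{LemBalanced} implies that every singleton in~$S$ is balanced. Lemma~\ref{LemUnram}(i), applied to two singletons, then shows that~$(z-\zeta)/(z-\eta)$ has constant argument modulo~$\pi$ on~$\gamma$. This puts~$\gamma$ on a line or a circle, a contradiction.

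Hence~$S=\{\zeta,\eta\}$ and~$f_\zeta=\lambda f_\eta$, with~$\lambda:=-c_\eta/c_\zeta\neq0$. There are two cases.

Case~$\lambda^2=1$. Since~$-4f_\zeta^2=g_\zeta+g_\zeta^{-1}-2$, we have~$g_\zeta=g_\eta$ or~$g_\zeta g_\eta=1$. The first identity puts~$\gamma$ on the line through~$\zeta$ and~$\eta$. The second one reads~$\operatorname{Im}\{(z-\zeta)(z-\eta)\}=0$. Writing~$(\zeta+\eta)/2=x_0+iy_0$, this says that~$(x-x_0)(y-y_0)$ is constant on~$\gamma\cup\{\zeta,\eta\}$. The constant is not zero, as~$\gamma$ lies on no line. So~(i) holds.

Case~$\lambda^2\neq1$. Write~$\zeta=a_1+ib_1$, $\eta=a_2+ib_2$ and~$Y_j:=y-b_j$. We have~$b_1\neq b_2$, since otherwise~$r_\eta=|\lambda|r_\zeta$ and~$\gamma$ would lie on a circle. The quartic polynomial
$$
R(x,y):=Y_1^2(x-a_2)^2-\lambda^2Y_2^2(x-a_1)^2+(1-\lambda^2)Y_1^2Y_2^2
$$
vanishes on~$\gamma$. It is quadratic in~$x$, with discriminant
$$
\Delta(y)=4Y_1^2Y_2^2\big\{\lambda^2|\zeta-\eta|^2-(Y_1-\lambda^2Y_2)^2\big\}.
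$$
The factor in braces has two simple roots, so that~$\Delta$ is not a square and~$R$ is irreducible over~$\C(y)$. Moreover, $R(\cdot,y)$ is not the zero polynomial for any~$y\in\C$. Indeed, the vanishing of the coefficient of~$x^2$ gives~$Y_1^2=\lambda^2Y_2^2\neq0$, that of the coefficient of~$x$ then gives~$a_1=a_2$, and what remains is~$(1-\lambda^2)Y_1^2Y_2^2\neq0$. Hence~$R$ is irreducible in~$\C[x,y]$, so that~$\gamma$ determines it up to a constant factor. Finally, $b_1$ and~$b_2$ are the only multiple roots of~$\Delta$, and~$a_j$ is the only root of~$R(\cdot,b_j)$. So~(ii) holds.
\cqfd

\noindent{\sc Proof of Theorem~\ref{ThPlane}.}
We take~$u=(1,0)$ and start with sufficiency. In case~(i), Formula~(\ref{alphaline}) is immediate from~(\ref{grad}). In case~(ii), an atom~$(a,b)$ with~$ab=c$ satisfies
$$
(t,c/t)-(a,b)=\frac{t-a}{t}\,(t,-b).
$$
For~$t>|a|$, the corresponding unit vector is~$(t,-b)/\sqrt{t^2+b^2}$. The second components cancel by symmetry, which gives~(\ref{alphahyp}). In both cases~$\alpha_P(t)$ and~$\alpha_Q(t)$ belong to~$(0,1)$ for large~$t$, so that the two curves share an unbounded arc.

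Conversely, assume that~$\mathcal C_u(P)\cap\mathcal C_u(Q)$ is infinite, and let~$\Sigma$ be the union of the two supports. The intersection is a one-dimensional semialgebraic set, hence contains an arc~$\gamma$ as above. By Lemma~\ref{LemCircle}, either~(i) holds or~$\gamma$ lies on no line and on no circle. We assume the latter.

The weights of~$P$ and those of~$Q$ are linearly independent relations. Minimal relations span the space of relations, since the support of a nonzero relation can be reduced by subtracting a multiple of a minimal one. Two minimal relations with the same support are proportional. Hence there are at least two distinct supports of minimal relations. Let~$S$ be any such support, and let~$T$ be another one. By minimality and Lemma~\ref{LemBalanced}, $S$ and~$T\setminus S$ are disjoint nonempty balanced sets. Lemma~\ref{LemUnram}(ii) thus shows that Lemma~\ref{LemMinimal} applies to every minimal relation.

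An arc cannot lie both on a conic and on an irreducible quartic, so that all minimal relations fall under the same case of Lemma~\ref{LemMinimal}. This is not case~(ii) of that lemma, where they would all have the same support. Their supports are therefore antipodal pairs on the hyperbola that contains~$\gamma$. Distinct antipodal pairs are disjoint. Consequently, every relation is supported on this hyperbola and has the same absolute value at antipodal points. Applied to the weights of~$P$ and~$Q$, this gives Part~(ii) of the theorem.
\cqfd

\noindent{\sc Proof of Theorem~\ref{ThExtreme}.}
In the situations of~(\ref{alphaline}) and~(\ref{alphahyp}), $\alpha_P(t)$ is continuous, is smaller than one and tends to one as~$t\to\infty$. By uniqueness, for large~$k$, the quantile~$\mu_{\alpha_k,u}(P)$ is then~$(t_k,0)$ or~$(t_k,c/t_k)$, respectively, where~$\alpha_P(t_k)=\alpha_k$ and~$t_k\to\infty$. Since~(\ref{alphaline}) depends only on the restriction of~$P$ to the complement of~$\mathcal L$, this shows that~(ii) implies~(i).

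Assume now that~(i) holds and that~$Q\neq P$. By~(A), the set~$\mathcal C_u(P)\cap\mathcal C_u(Q)$ is unbounded. By~(B), $Q$ is not concentrated on a line with direction~$u$. Theorem~\ref{ThPlane} thus places us in one of the two situations above. The function~$\alpha_P-\alpha_Q$ is analytic in~$1/t$ at zero and vanishes at~$t_k$ for large~$k$, hence vanishes for all large~$t$. We use again the linear independence of square roots, now over~$\C(t)$. In~(\ref{alphaline}), it shows that~$P$ and~$Q$ give the same mass to each pair~$\{(a,b),(a,-b)\}$ with~$b\neq0$, so that~(ii) holds. In~(\ref{alphahyp}), it shows that they give the same mass to each pair~$\{\pm(c/b,b)\}$, which contradicts~$Q\neq P$.
\cqfd

We turn to Theorem~\ref{ThDim}, for which two more lemmas are needed. As in the algebraic study of multifocal ellipses~\cite{NPS}, we allow both signs for each distance. With primes denoting transposition without conjugation, let
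$$
V_P:=\big\{(\mu,r)\in\C^d\times(\C\setminus\{0\})^n:\ r_j^2=(\mu-z_j)'(\mu-z_j),\ j=1,\ldots,n\big\},
$$
and define on~$V_P$
$$
F_P(\mu,r):=\sum_{j=1}^np_j\frac{\mu-z_j}{r_j}\quad\textrm{and}\quad\iota(\mu,r):=(\mu,-r).
$$
The set~$V_P$ is a $2^n$-sheeted covering of the complement in~$\C^d$ of $n$ quadratic cones. Each cone has a smooth point that is on no other cone, and a small loop around the cone at such a point changes the sign of the corresponding~$r_j$ only. Hence~$V_P$ is a connected smooth variety, and in particular is irreducible. Let
$$
\pi:\{F_P\neq0\}\to\mathbb P^{d-1}(\C),\qquad\pi(\mu,r):=[F_P(\mu,r)],
$$
and write~$\Gamma_v:=\pi^{-1}([v])$. This fibre is invariant under~$\iota$. For~$v\in\C^d$ with~$v'v=1$, let~$\Pi_v:=I_d-vv'$.

\begin{lemma}
\label{LemBranch}
Let~$\varepsilon\in\{-1,1\}^n$ be such that~$M:=\sum_j\varepsilon_jp_j\neq0$. For~$v'v=1$ and small complex~$s\neq0$, locally uniformly in~$v$, there is a point~$\sigma_\varepsilon(v,s)=(v/s+y,r)\in\Gamma_v$, with~$v'y=0$, such that
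$$
y\to\frac1M\sum_{j=1}^n\varepsilon_jp_j\Pi_vz_j\quad\textrm{and}\quad sr_j\to\varepsilon_j\qquad\textrm{as }s\to0 .
$$
This point is holomorphic in~$(v,s)$, is real for real~$(v,s)$, and satisfies $\sigma_\varepsilon(-v,-s)=\iota\sigma_\varepsilon(v,s)$.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemBranch}.}
Put~$r_j:=\varepsilon_j\rho_j/s$, where~$\rho_j$ is the square root close to one of
$$
(1-sv'z_j)^2+s^2(y-\Pi_vz_j)'(y-\Pi_vz_j).
$$
The condition~$\Pi_vF_P=0$ becomes~$\sum_j\varepsilon_jp_j(y-\Pi_vz_j)/\rho_j=0$. At~$s=0$, the left-hand side is~$My-\sum_j\varepsilon_jp_j\Pi_vz_j$, so that the Implicit Function Theorem provides a unique local solution~$y(v,s)$. Along it, $v'F_P\to M\neq0$, so that the point belongs to~$\Gamma_v$. The last two claims follow from uniqueness.
\cqfd

We say that~$u\in\mathcal S^{d-1}$ is \emph{regular for~$P$} if the $n$ lines~$z_j+\R u$ are distinct, $[u]$ is a regular value of~$\pi$, and~$\Gamma_u=\Gamma\cup\iota\Gamma$ for a connected component~$\Gamma$ of~$\Gamma_u$. In this case, $\Gamma$ is a smooth irreducible algebraic curve.

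\begin{lemma}
\label{LemRegular}
There is a nonzero homogeneous polynomial~$N_P$ on~$\R^d$ such that every~$u\in\mathcal S^{d-1}$ with~$N_P(u)\neq0$ is regular for~$P$.
\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemRegular}.}
Write~$\sigma_+$ for the branch associated with~$\varepsilon=(1,\ldots,1)$. Its existence shows that~$\pi$ is dominant. A morphism of complex algebraic varieties is a locally trivial topological fibration over some dense Zariski open subset of its target \cite[Corollaire~5.1]{Ver}. Let~$B$ be such a subset for~$\pi$. After shrinking~$B$, we may assume that each~$[v]\in B$ is a regular value (by generic smoothness), satisfies~$v'v\neq0$, and differs from all the points~$[z_i-z_j]$.

For~$[v]\in B$ with~$v'v=1$, the small punctured disc~$\sigma_+(v,\cdot)$ lies in a single component of~$\Gamma_v$, and~$\sigma_+(-v,\cdot)$ lies in the image of that component under~$\iota$. Let~$W$ be the union, over~$[v]\in B$, of these components. Over a small ball in~$B$ and for a fixed small~$s$, the maps~$[v]\mapsto\sigma_+(\pm v,s)$ are continuous sections of~$\pi$. In a trivialization over this ball, each of them stays in a fixed component of the fibre. Hence~$W$ is open and closed in~$\pi^{-1}(B)$. The latter set is connected, being Zariski open in the irreducible variety~$V_P$. Therefore~$W=\pi^{-1}(B)$, so that every real~$u$ with~$[u]\in B$ is regular. To conclude, take a nonzero homogeneous polynomial that vanishes outside~$B$, and let~$N_P$ be its squared modulus on~$\R^d$.
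\cqfd

The proof below expands the gradient condition at infinity. On the quantile curve itself, such expansions give moments of the whole distribution, as in~\cite{GS17}. On the branch where a single sign is reversed, they give those of a single atom.

\medskip

\noindent{\sc Proof of Theorem~\ref{ThDim}.}
We prove the conclusion for every direction~$u$ that is regular for~$P$. Choose coordinates in which~$u=(1,0,\ldots,0)$, and write points of~$\R^d$ as~$(a,b)\in\R\times\R^{d-1}$. The atoms~$z_j=(a_j,b_j)$ have distinct~$b_j$'s, and we may assume that~$\sum_jp_jb_j=0$. Let~$\mathcal L_j:=\R\times\{b_j\}$.

Let~$E$ be the set of~$(\mu,r)\in\Gamma_u$ for which there exists~$\tilde r$ with~$(\mu,\tilde r)\in V_Q$ and~$F_Q(\mu,\tilde r)=F_P(\mu,r)$. This set is constructible by Chevalley's theorem, is invariant under~$\iota$, and is infinite by~(\ref{grad}) and the assumption. An infinite constructible subset of an irreducible curve is cofinite. Since~$u$ is regular, $\Gamma_u\setminus E$ is therefore finite.

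Fix~$\varepsilon$ as in Lemma~\ref{LemBranch}. For all large real~$t$, the real point~$\sigma_\varepsilon(u,1/t)$ belongs to~$E$. The associated vector~$\tilde r$ consists of signed distances to the atoms of~$Q$, and some sign pattern~$\tilde\varepsilon$ occurs along a sequence~$t\to\infty$. Let~$\nu_\varepsilon:=\tilde\varepsilon Q-\varepsilon P$, where the signs multiply the weights. Along that sequence,
\begin{equation}
\label{branch}
F_{\nu_\varepsilon}(t,y(t))=0,\qquad y(t)\to\beta_\varepsilon:=\frac{\sum_j\varepsilon_jp_jb_j}{\sum_j\varepsilon_jp_j}.
\end{equation}
The integrand of~$F_{\nu_\varepsilon}(t,y)$ is~$\Theta(t-a,y-b)$, where
\begin{equation}
\label{theta}
\Theta(t,c):=\frac{(t,c)}{\sqrt{t^2+\|c\|^2}}=\Big(1-\frac{\|c\|^2}{2t^2}+O(t^{-4}),\ \frac ct+O(t^{-3})\Big).
\end{equation}
This is a convergent expansion in~$1/t$, uniformly for bounded~$c$, and it may be differentiated in~$t$.

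We first show that~$Q$ gives mass~$p_j$ to~$\mathcal L_j$. By~(\ref{branch})--(\ref{theta}), $\nu_\varepsilon$ integrates the functions~$1$, $\beta_\varepsilon-b$ and~$\|\beta_\varepsilon-b\|^2$ to zero. It thus annihilates the space~$\mathcal G$ spanned by~$1$, the coordinates of~$b$, and~$\|b\|^2$. For~$\varepsilon=(1,\ldots,1)$, the vanishing of the total mass forces~$\tilde\varepsilon=(1,\ldots,1)$, so that~$Q-P$ annihilates~$\mathcal G$. Next, let~$j$ be such that~$p_j\neq1/2$, and let~$\varepsilon^j$ have a single minus sign, in position~$j$. If~$A_j$ is the set of atoms of~$Q$ at which the corresponding~$\tilde\varepsilon$ is negative, then
$$
\nu_{\varepsilon^j}=(Q-P)-2\big(Q|_{A_j}-p_j\delta_{z_j}\big).
$$
Hence~$Q|_{A_j}-p_j\delta_{z_j}$ annihilates~$\mathcal G$, which contains~$1$ and~$\|b-b_j\|^2$. As~$Q$ is a positive measure, we obtain
\begin{equation}
\label{lines}
Q[A_j]=p_j\quad\textrm{and}\quad A_j\subset\mathcal L_j .
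\end{equation}
In particular, these sets are disjoint. Since~$n\geq3$, at most one index has~$p_j=1/2$. For such an index, let~$A_j$ consist of the remaining atoms of~$Q$. By subtraction, $Q|_{A_j}-p_j\delta_{z_j}$ again annihilates~$\mathcal G$. Thus~(\ref{lines}) holds for all~$j$, and~$A_j$ is the set of all atoms of~$Q$ on~$\mathcal L_j$.

It remains to locate the mass along these lines. Let~$\tau_j$ be the restriction of~$Q-P$ to~$\mathcal L_j$. It has total mass zero, and~$\nu_\varepsilon=\sum_j\varepsilon_j\tau_j$ for each of the sign patterns used above. Assume that~$Q\neq P$. Then there is a smallest~$k\geq1$ such that the numbers~$m_j:=\int a^k\,d\tau_j$ are not all zero. A Taylor expansion in~$a$ gives
$$
\int\Theta(t-a,c)\,d\tau_j=\Big(-\frac{(k+1)m_j\|c\|^2}{2t^{k+2}}+O(t^{-k-3}),\ \frac{m_jc}{t^{k+1}}+O(t^{-k-2})\Big),
$$
so that~(\ref{branch}) yields
\begin{equation}
\label{mom}
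\sum_j\varepsilon_jm_j(\beta_\varepsilon-b_j)=0\quad\textrm{and}\quad\sum_j\varepsilon_jm_j\|\beta_\varepsilon-b_j\|^2=0 .
\end{equation}
For~$\varepsilon=(1,\ldots,1)$, this reads~$\sum_jm_jb_j=0$ and~$\sum_jm_j\|b_j\|^2=0$. Let~$m:=\sum_jm_j$. For~$\varepsilon=\varepsilon^j$, we have~$\beta_\varepsilon=-2p_jb_j/(1-2p_j)$, and the first equation in~(\ref{mom}) becomes~$(m-2m_j)\beta_\varepsilon+2m_jb_j=0$, that is,
$$
(m_j-p_jm)\,b_j=0 .
$$
This holds for all indices except possibly one. The left-hand sides sum to zero, so that it holds for all of them. At most one~$b_j$ vanishes and the numbers~$m_j-p_jm$ sum to zero, so that~$m_j=p_jm$ for every~$j$. Then~$m\sum_jp_j\|b_j\|^2=0$. Hence~$m=0$ and all~$m_j$'s vanish, a contradiction.
\cqfd

For Theorem~\ref{ThFinite}, we first observe that a fixed~$u$ is regular for~$P_{\bz}$ for almost every~$\bz$. Indeed, regularity is a semialgebraic condition on~$(\bz,u)$, by Hardt's triviality theorem~\cite[Theorem~9.3.2]{BCR} applied to the family of quotients~$\Gamma_u/\iota$. It is thus measurable, and it is preserved when~$\bz$ and~$u$ are rotated together. The observation then follows from Lemma~\ref{LemRegular} and Fubini's theorem.

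For~$t>\max_ju'z_j$, let~$\mu(\bz,t)$ be the minimizer of~$\sum_j\|\mu-z_j\|$ over the hyperplane~$u'\mu=t$. On this hyperplane, the objective function is coercive and has a positive definite Hessian, so that~$\mu(\bz,t)$ is well defined and real-analytic. It satisfies~$F_{P_{\bz}}(\mu(\bz,t))=\alpha(\bz,t)u$, with~$\alpha(\bz,t)>0$, and every quantile of extreme order is of this form. Let~$H(v):=\|v\|^{-1}I_d-\|v\|^{-3}vv'$, and consider the $nd\times nd$ determinant
$$
J(\bz;\mu_1,\ldots,\mu_n):=\det\big(H(\mu_i-z_j)\big)_{i,j=1,\ldots,n}.
$$
Up to a nonzero constant, this is the Jacobian of~$\bz\mapsto(F_{P_{\bz}}(\mu_1),\ldots,F_{P_{\bz}}(\mu_n))$. We show that it is generically nonzero by starting from a collinear sample.

\begin{lemma}
\label{LemRank}
The function~$J(\bz;\mu(\bz,t_1),\ldots,\mu(\bz,t_n))$ is nonzero almost everywhere on $\Omega:=\{(\bz,t_1,\ldots,t_n):t_i>u'z_j\textrm{ for all }i,j\}$.
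\end{lemma}

\noindent{\sc Proof of Lemma~\ref{LemRank}.}
The function is real-analytic and~$\Omega$ is convex, so that it is enough to find one point where it is not zero.

Choose~$a_1<\ldots<a_n$ such that the matrix~$G$ with zero diagonal and off-diagonal entries~$1/|a_i-a_j|$ is invertible. Any choice works for two or three points, and in general it suffices to take widely separated groups of two or three. Take a unit vector~$e$ with~$0<\|\Pi_ue\|<1/n$, and put~$z_j:=a_je$. For~$\theta\in\mathcal S^{d-1}$ and small~$\rho>0$, the function~$nF_{P_{\bz}}(z_i+\rho\theta)$ extends smoothly to~$\rho=0$, with value~$\theta+(2i-n-1)e$. The equation
$$
\Pi_u\theta=-(2i-n-1)\Pi_ue
$$
has two solutions in~$\mathcal S^{d-1}$. Both lie in the plane spanned by~$u$ and~$e$, and both satisfy~$u'\theta\neq0$. They have the same image under~$\Pi_u$, so that at least one of them, $\theta_i$ say, differs from~$\pm e$. The Implicit Function Theorem provides points~$\mu_i=z_i+\rho\theta_i(\rho)$, with~$\theta_i(\rho)\to\theta_i$, at which~$F_{P_{\bz}}$ is a multiple of~$u$. This multiple is nonzero for small~$\rho$, because~$\theta_i\neq\pm e$.

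In the $i$th block row and the $i$th block column of the matrix defining~$J$, use an orthonormal basis whose first vector is~$\theta_i(\rho)$. The diagonal blocks become~$\rho^{-1}\operatorname{diag}(0,1,\ldots,1)$, while the other blocks stay bounded. Hence~$\rho^{n(d-1)}J$ converges, as~$\rho\to0$, to the determinant of the $n\times n$ matrix with zero diagonal and off-diagonal entries
$$
\frac{\theta_i'(I_d-ee')\theta_j}{|a_i-a_j|}=\frac{s_is_j}{|a_i-a_j|}.
$$
Here~$s_i\neq0$ is the coordinate of~$\theta_i$ along a fixed unit vector orthogonal to~$e$ in the plane of~$u$ and~$e$. The limit is~$(\prod_is_i)^2\det G\neq0$.

Fix a small~$\rho$. The~$\mu_i$'s are off the line~$\R e$, so that the derivative of~$F_{P_{\bz}}$ is positive definite at each of them. Every sample close to~$\bz$ therefore also admits $n$ points at which its function~$F$ is a nonzero multiple of~$u$ and for which~$J\neq0$. Replace~$\bz$ by such a sample for which~$u$ is regular, and write~$\Gamma_u=\Gamma\cup\iota\Gamma$.

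Substituting the coordinates~$r_j$ for the distances extends~$J$ to a regular function on~$\Gamma_u^n$. It changes at most by a sign when~$\iota$ is applied to one argument, so that it does not vanish identically on~$\Gamma^n$. The points~$\mu(\bz,t)$, together with their positive distances to the atoms, form an infinite subset of~$\Gamma_u$. After exchanging~$\Gamma$ and~$\iota\Gamma$ if necessary, infinitely many of them belong to~$\Gamma$. The $n$-tuples of these points are Zariski dense in~$\Gamma^n$, so that~$J$ is nonzero at one of them.
\cqfd

The last step is a dimension count of a kind familiar from parameter identification; see, e.g., \cite{Son}.

\medskip

\noindent{\sc Proof of Theorem~\ref{ThFinite}.}
We may take~$u=(1,0,\ldots,0)$. Write~$\mu_i:=\mu_{\alpha_i,u}(P_{\bz})$. After discarding a null set, we may assume that the $nd+n+1$ coordinates of~$(\bz,\alpha_1,\ldots,\alpha_{n+1})$ are algebraically independent over~$\Q$, that~$u$ is regular for~$P_{\bz}$, and that~$J(\bz;\mu_1,\ldots,\mu_n)\neq0$. For the last condition, we use Lemma~\ref{LemRank} and the fact that the smooth map
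$$
(\bz,t_1,\ldots,t_n)\mapsto(\bz,\alpha(\bz,t_1),\ldots,\alpha(\bz,t_n))
$$
sends null sets to null sets. Consider then the equations
\begin{equation}
\label{system}
F_{P_{\mathbf w}}(\mu_i)=\alpha_iu,\qquad i=1,\ldots,n,
\end{equation}
in the unknown sample~$\mathbf w\in(\R^d)^n$. Since~$J\neq0$, the first $n-1$ of them define a $d$-dimensional manifold near~$\bz$, which proves~(ii). Moreover, $\bz$ is an isolated solution of the full system.

To prove~(i), we use the following consequence of the Tarski--Seidenberg theorem: if a finite set is semialgebraic over a subfield of~$\R$, then the coordinates of its points are algebraic over that subfield. Let~$\tilde{\bz}$ be a sample of size at most~$n$ with the prescribed $n+1$ quantiles, and let~$\Bbbk:=\Q(\tilde{\bz},\alpha_1,\ldots,\alpha_n)$. By~(A) and~(B), the quantiles of irrational order of an empirical measure are unique. Hence~$\mu_1,\ldots,\mu_n$, being quantiles of~$P_{\tilde{\bz}}$, are algebraic over~$\Bbbk$. So is~$\bz$, as one of the finitely many isolated solutions of~(\ref{system}). The field~$\Bbbk(\bz)$ thus has transcendence degree at most~$nd+n$ over~$\Q$, and~$(\bz,\alpha_1,\ldots,\alpha_n)$ is a transcendence basis for it. It follows that~$\alpha_{n+1}$ is transcendental over~$\Bbbk(\bz)$.

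Now consider the set of orders~$\alpha$ that are extreme for~$\bz$ and for which $\mu_{\alpha,u}(P_{\bz})$ is a quantile of order~$\alpha$ in direction~$u$ for~$P_{\tilde{\bz}}$. This set is semialgebraic over~$\Bbbk(\bz)$ and contains~$\alpha_{n+1}$, hence is infinite. By~(\ref{grad}), distinct extreme orders give distinct quantiles. Since~$u$ is regular for~$P_{\bz}$, the proof of Theorem~\ref{ThDim} yields~$P_{\tilde{\bz}}=P_{\bz}$. As the~$z_j$'s are distinct, $\tilde{\bz}$ is a permutation of~$\bz$.
\cqfd

\end{document}
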